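# THE PRICE OF AN UNKNOWN CENTER IN DENSITY ESTIMATION WITH ADMIXTURE

Claude

*Autonomous unpublished manuscript*

A symmetric density $f$ of Hölder smoothness $\beta$, shifted to an unknown point of a bounded interval, is observed in a mixture with a known bounded density. The mixing probability is either known, or unknown under explicit restrictions on both components. We find the minimax rate for $f(x)$ under every sufficiently large bound on the variance of $f$. Without such a bound the rate is $N^{-\beta/(2\beta+2)}$, which for $\beta=2$ is $N^{-1/3}$ instead of $N^{-2/5}$. Nevertheless, we construct four estimates, the best of which attains the known-center rate in the uniform norm. Two estimates suffice up to a logarithmic factor.

2020 *Mathematics Subject Classification.* Primary 62G07; Secondary 62C20, 11H06.

*Key words and phrases.* Mixture, symmetric density, minimax lower bound, list of estimates, geometry of numbers.

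## 1. Introduction

Let $\xi_1,\dots,\xi_N$ be independent observations with density

$$\psi(y)=pf(y-a)+(1-p)f_0(y). \tag{1}$$

The admixture density $f_0$ is known, the center $a$ is unknown, and the even density $f$ is to be estimated.

Model (1) goes back to [2]. Sugakova [1] proved that a kernel estimate of $f(x)$ and its symmetrized version are asymptotically normal at the rate $N^{-2/5}$. She assumed twice continuously differentiable components with finite variances and a regular estimating equation for $a$. Her limit laws are the same as if $a$ were known. Adaptive weights for the symmetrization were introduced in [3].

Without admixture, Lo [4] showed that the centered distribution function can be estimated equally well with known and unknown center, in a local asymptotic sense. Meloche [5] found that symmetrizing a kernel estimate about an estimated center may be harmful if $f$ is not absolutely continuous. Finite-sample estimation of the center itself is studied in [6, 7]. We know of no minimax bound for $f$ in (1) that reflects the unknown center.

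We determine how far the rate of [1] can be made uniform. Throughout, $f_0$ is bounded, $a$ lies in a bounded interval, and $p$ is either known or subject to assumption (iii-b) below. If $|f''|\le L$ and $f$ has variance at most $\sigma^2$, with $\sigma$ above a fixed constant, the minimax error at a point has order

$$N^{-2/5}+\min\{\sigma^2/N,\ N^{-1/3}\}.$$

So the rate $N^{-2/5}$ can hold uniformly if and only if $\sigma=O(N^{3/10})$.

Our second result shows that the polynomial loss amounts to at most two bits of information. Even with no bound on the variance, one can compute four curves, the best of which has the uniform error that is optimal for a known center. Finally, over Sobolev balls with no variance bound, the unknown center halves the exponent of the mean integrated squared error.

Several tools have earlier sources. Our least favorable densities are smooth relatives of the "Gaussian plus sawtooth" example for location estimation in [6]. We shift the envelope by half a tooth, which preserves symmetry but changes $f$. The statistic (2) adapts that of Schuster and Narvarte [8]. Lists of estimates are familiar from robust learning [9]. Bézout identities and Diophantine approximation are used in boxcar deconvolution [10, 11].

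## 2. Statement of the Problem

Let $a$ belong to a known compact interval $A$ of length $\ell>0$. Denote the empirical measure by $\mu_N$, its distribution function by $\Psi_N$, and the distribution function of $f_0$ by $F_0$. Put $D_cH(u)=H(c+u)+H(c-u)-1$ and

$$T(c,q)=\|D_c\Psi_N-(1-q)D_cF_0\|_\infty. \tag{2}$$

If $p$ is known, set $\hat p=p$. If we only know that $p\in[p_0,1]$, let $(\check a,\hat p)$ minimize $T$ over $A\times[p_0,1]$ up to $N^{-1/2}$. Approximate minimizers are always chosen measurably.

Write $\omega^*(t)=\int e^{ity}\omega(y)dy$. Fix an even kernel $K$ such that $K^*$ is infinitely smooth, takes values in $[0,1]$, equals 1 on $[-1/2,1/2]$, and vanishes outside $[-1,1]$. Let $K_h=h^{-1}K(\cdot/h)$. We estimate the uncentered density $g=f(\cdot-a)$ by

$$\hat g=K_h*\hat\nu,\qquad \hat\nu=\frac{\mu_N-(1-\hat p)f_0}{\hat p}, \tag{3}$$

where densities are identified with measures.

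Fix $x\in\mathbb R$. The function $\hat\phi(c)=\frac12(\hat g(c+x)+\hat g(c-x))$ has the form of the symmetrized estimate of [1] with trial center $c$. We measure its local asymmetry by

$$S(c)=\sup_u\frac{|\hat\phi(c+u)-\hat\phi(c-u)|}{(h+|u|)^\beta}. \tag{4}$$

Take $h=N^{-1/(2\beta+1)}$, let $\hat a$ minimize $S(c)+\sqrt N\,T(c,\hat p)$ over $A$ up to 1, and put

$$\tilde f(y)=\tfrac12\big(\hat g(\hat a+y)+\hat g(\hat a-y)\big). \tag{5}$$

For the parameter sets $\Theta(\sigma)$ defined below, the minimax risks of a list of $J$ estimates are

$$R_N^J(x,\sigma)=\inf_{\hat f_1,\dots,\hat f_J}\ \sup_{\Theta(\sigma)}E\min_{j\le J}|\hat f_j(x)-f(x)|,$$

$$\bar R_N^J(\sigma)=\inf_{\hat f_1,\dots,\hat f_J}\ \sup_{\Theta(\sigma)}E\min_{j\le J}\|\hat f_j-f\|_\infty.$$

The case $J=1$ is ordinary estimation. The case $J=2^b$ corresponds to $b$ bits of advice from someone who knows both $f$ and the sample.

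## 3. Main results

Let $\sigma_f^2=\int y^2f(y)dy\le\infty$. We use the following assumptions.

(i) The density $f_0$ is bounded, and $a\in A$.

(ii) The density $f$ is even and $|f^{(k)}(y)-f^{(k)}(z)|\le L|y-z|^{\beta-k}$ for all $y,z$. Here $\beta,L>0$ are fixed and $k=\lceil\beta\rceil-1$.

(iii) One of the following two settings is fixed.

- (iii-a) The probability $p\in(0,1]$ is known. We then write $p_0=p$ and $\sigma_0=0$.
- (iii-b) The probability $p\in[p_0,1]$ is unknown, where $0<p_0<1$. The density $f_0$ is not symmetric about any point of $A$. Moreover, $\sigma_f\|f\|_\infty\le B$ and $\sigma_f\ge\sigma_0$, where $B\ge1$ is any fixed number and $\sigma_0=\sigma_0(f_0,A,B)$ is given in the proof of Lemma 4.1.

For $\sigma\le\infty$, let $\Theta(\sigma)$ consist of all $(p,a,f)$ that satisfy (i)–(iii) and $\sigma_f\le\sigma$.

The letter $C$ and the signs $\gtrsim$, $\asymp$ involve positive constants. These may depend on the fixed quantities in (i)–(iii), on $K$, $x$ and $J$, but not on $N$, $\sigma$ or the unknown parameters. All bounds are asserted for $N$ exceeding such a constant.

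*Remark* 3.1. For unknown $p$ some restriction is needed, because (1) is not identifiable in general [2]. The condition on $f_0$ in (iii-b) holds if its mean $m_0$ exists and lies outside $A$. This is a uniform version of the condition $m_0\ne a$ of [1].

**Theorem 3.1.** *Under (i)–(iii), there is a constant $\sigma_1$ such that, for all $\sigma\in[\sigma_1,\infty]$,*

$$R_N^1(x,\sigma)\asymp N^{-\frac{\beta}{2\beta+1}}+\min\Big\{\Big(\frac{\sigma}{\sqrt N}\Big)^\beta,\ N^{-\frac{\beta}{2\beta+2}}\Big\}. \tag{6}$$

*Moreover, $\bar R_N^1(\infty)\asymp N^{-\beta/(2\beta+2)}$. These rates are attained by the estimate (5), which does not depend on $\sigma$.*

The next theorem shows that a second guess already removes the polynomial loss.

**Theorem 3.2.** *Assume (i)–(iii) and fix $J\ge2$. Put $\Lambda=\log N$ if $J\in\{2,3\}$, and $\Lambda=1$ if $J\ge4$. Then*

$$\Big(\frac{\Lambda\log N}{N}\Big)^{\frac{\beta}{2\beta+1}}\gtrsim\bar R_N^J(\infty)\gtrsim\Big(\frac{\log N}{N}\Big)^{\frac{\beta}{2\beta+1}}. \tag{7}$$

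*The lower bound holds even if $a$ is known.*

*Suppose in addition that $p_0<1$ and that $f_0$ is bounded away from zero near both points $a_0\pm x$, for some interior point $a_0$ of $A$. Then both bounds in (7) also hold for $R_N^J(x,\infty)$.*

**Theorem 3.3.** *Assume (i) and (iii). In place of (ii), let $f$ be an even density with $\frac1{2\pi}\int|t|^{2\beta}|f^*(t)|^2dt\le L^2$. Over this class,*

$$\inf_{\hat f}\sup E\|\hat f-f\|_2^2\asymp N^{-\frac{\beta}{2\beta+1}}.$$

*If $a$ is known, this risk is $O(N^{-2\beta/(2\beta+1)})$.*

*Remark* 3.2. These results do not contradict [1], where $f$ is fixed as $N\to\infty$. All densities $f$ in our lower bounds are infinitely smooth and have Gaussian tails. For $\beta<1/2$, the loss occurs already at a fixed $\sigma$, since (6) then gives $N^{-\beta/2}$. For $J=2,3$, we do not know whether the factor $\Lambda$ in (7) is necessary.

## 4. Proofs of results

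*Proof of Theorem 3.1.* Let $F$ and $\Psi$ be the distribution functions of $f$ and $\psi$. Put

$$m_d(u)=F(u+d)-F(u-d),\qquad Q(d)=\|m_d\|_\infty,\qquad \Delta=N^{-1/2}+\|\Psi_N-\Psi\|_\infty.$$

The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\Delta^r\le(Cr/N)^{r/2}$ for $r\ge1$.

The kernel $K$ decreases rapidly and its moments of positive order vanish. Taylor's formula therefore yields

$$\|K_h*f-f\|_\infty\le Ch^\beta,\qquad h>0. \tag{8}$$

Taking $h=1$ shows that $\|f\|_\infty\le C$. Since $K_\rho*(f(\cdot+d)-f)=(K_\rho)'*(F(\cdot+d)-F)$, we also get

$$\|f(\cdot+d)-f\|_\infty\le C\big(Q(d)/\rho+\rho^\beta\big),\qquad d\in\mathbb R,\ \rho>0. \tag{9}$$

**Lemma 4.1.** *Let $f$ be even, and let (i) and (iii) hold. Then $|\hat p-p|\le C\Delta$, and $|T(c,\hat p)-pQ(c-a)|\le C\Delta$ for all $c\in A$.*

*Proof.* By symmetry, $D_c\Psi=pm_{c-a}+(1-p)D_cF_0$. Hence

$$\big|T(c,q)-\|pm_{c-a}+(q-p)D_cF_0\|_\infty\big|\le2\Delta. \tag{10}$$

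So it suffices to bound $|\hat p-p|$ in setting (iii-b).

By continuity, $\kappa=\min_{c\in A}\|D_cF_0\|_\infty>0$. Choose $W>0$ such that $|D_cF_0(u)|\le\kappa/(24B)$ for $|u|\ge W$ and $c\in A$. Set $\sigma_0=8B(W+\ell)$.

Let $d=\check a-a$. Since $T(a,p)\le2\Delta$, (10) gives

$$\|pm_d+(\hat p-p)D_{\check a}F_0\|_\infty\le5\Delta.$$

By Chebyshev's inequality, $f$ gives the set $\{W+\ell\le|y|\le2\sigma_f\}$ mass at least $3/4-2(W+\ell)B/\sigma_f\ge1/2$. As $|d|\le\ell\le\sigma_f$, Fubini's theorem gives $\int_{W\le|u|\le3\sigma_f}|m_d(u)|du\ge|d|$. Thus $|m_d(u)|\ge|d|/(6\sigma_f)$ at some point with $|u|\ge W$, and

$$\frac{p|d|}{6\sigma_f}\le5\Delta+\frac{\kappa}{24B}|\hat p-p|.$$

On the other hand, $Q(d)\le2B|d|/\sigma_f$, so

$$\kappa|\hat p-p|\le5\Delta+\frac{2Bp|d|}{\sigma_f}\le(5+60B)\Delta+\frac\kappa2|\hat p-p|.\qquad\square$$

**Lemma 4.2.** *Assume (i)–(iii), $h\le1$ and $2\le r\le Nh$. Let $\omega\in L_2$ be real, with $\omega^*=0$ outside $[-1/h,1/h]$, and let $Z=\omega*(\hat\nu-g)$. Then, for every interval $I$ of length $h$,*

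$$E\sup_I|Z|^r\le\Big(\frac{Cr\|\omega\|_2^2}{N}\Big)^{r/2},\qquad E\|Z\|_\infty^r\le\frac1h\Big(\frac{Cr\|\omega\|_2^2}{N}\Big)^{r/2}.$$

*Proof.* We may assume $\|\omega\|_2=1$. Then $\|\omega\|_\infty\le h^{-1/2}$ and $\|h\omega'\|_2\le1$. We have

$$\hat p\,(\hat\nu-g)=(\mu_N-\psi)+(p-\hat p)(g-f_0). \tag{11}$$

Since $\|g-f_0\|_2\le C$, the last term contributes at most $C\Delta$ to $\|Z\|_\infty$.

Let $Y=\omega*(\mu_N-\psi)$ and $v=(\omega^2+h^2\omega'^2)*\psi$. Then $v\le C$ and $\int v\le2$. For independent centered $X_j$, Rosenthal's inequality in the form of [12] states that

$$E\Big|\sum X_j\Big|^r\le C^r\Big[r^{r/2}\Big(\sum EX_j^2\Big)^{r/2}+r^r\sum E|X_j|^r\Big].$$

Using $r\le Nh$, we obtain

$$E|Y(y)|^r+E|hY'(y)|^r\le C^r\big[(r/N)^{r/2}+r^rN^{1-r}h^{1-r/2}\big]v(y)\le(Cr/N)^{r/2}v(y).$$

Now $\sup_I|Y|^r\le2^rh^{-1}\int_I(|Y|^r+|hY'|^r)$, which gives the first bound. Summing over a partition of the line into such intervals gives the second. □

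If $(\log N)/N\le h\le1$, take $r=\log N$ in this lemma. With $\eta=C_1\sqrt{(\log N)/N}$ and a large constant $C_1$, Jensen's and Markov's inequalities give

$$E\|Z\|_\infty\le\eta\|\omega\|_2,\qquad \mathbf P\{\|Z\|_\infty>\eta\|\omega\|_2\}\le N^{-12}. \tag{12}$$

*Upper bounds.* Let $h=N^{-1/(2\beta+1)}$, $\rho=N^{-1/(2\beta+2)}$ and $d=\hat a-a$. The function $\phi(c)=\frac12(g(c+x)+g(c-x))$ is symmetric about $a$, satisfies the Hölder condition in (ii), and has $\phi(a)=f(x)$. Put

$$\Xi=\sup_y\frac{|\hat\phi(y)-\phi(y)|}{(h+|y-a|)^\beta},\qquad V=\Xi+\sqrt N\Delta\ge1.$$

Apply (8) and Lemma 4.2 with $\omega=K_h$ on the intervals $a\pm x+[jh,(j+1)h]$. Since $(Nh)^{-1/2}=h^\beta$, for a fixed $r>\max(2,\,1/\beta,\,1+\beta)$ we get

$$E\Xi^r\le C\sum_{j\in\mathbb Z}(1+|j|)^{-\beta r}\le C.$$

Hence $EV^{1+\beta}\le C$. As $S(a)\le2\Xi$, Lemma 4.1 and the definition of $\hat a$ imply

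$$S(\hat a)+\sqrt N\,Q(d)\le CV. \tag{13}$$

By (8), (9), (12) and (13),

$$E\|\tilde f-f\|_\infty\le E\|\hat g-g\|_\infty+E\|f(\cdot+d)-f\|_\infty\le Ch^\beta\sqrt{\log N}+C\rho^\beta\le C\rho^\beta.$$

It remains to prove the bound $C(h^\beta+(\sigma/\sqrt N)^\beta)$ at $x$ when $\ell\le\sigma<\infty$. If $d\ne0$, the interval $[-2\sigma,2\sigma]$ is covered by at most $3\sigma/|d|$ intervals of length $2|d|$. Its $f$-mass is at least $3/4$, so $Q(d)\ge|d|/(4\sigma)$. By (13), $|d|\le CV\sigma/\sqrt N$.

Let $u_j=\phi(a+jd)$ and $v_j=u_{j+1}-u_j$. The points $a+(j+2)d$ and $a-jd$ are symmetric about $\hat a$, and $u_{-j}=u_j$. So (13) gives

$$|v_{j+1}+v_j|=|u_{j+2}-u_{-j}|\le CV(h+|d|)^\beta,\qquad 0\le j\le k.$$

It follows that $\sum_{j=0}^k(-1)^j\binom kjv_j$ differs from $2^kv_0$ by at most $CV(h+|d|)^\beta$. Up to sign, this sum is a finite difference of $\phi$ of order $k+1$ and step $d$. Its modulus is therefore at most $L|d|^\beta$. Since $v_0=\phi(\hat a)-f(x)$, we conclude that

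$$|\tilde f(x)-f(x)|\le CV(h+|d|)^\beta\le CV^{1+\beta}\big(h^\beta+(\sigma/\sqrt N)^\beta\big).$$

Taking expectations completes the upper bounds.

*Lower bounds.* Fix $p=p_0$ and an interior point $a_0$ of $A$. Let $\varphi_s$ be the centered normal density with variance $s^2$. Choose $s_0\ge\max(1,2\sigma_0)$ so that, for all $s\ge s_0$, $\varphi_s$ satisfies (ii) with constant $L/4$. Put $\sigma_1=\max(4s_0,\ell)$.

For small $d>0$ and $0<\alpha\le1/2$, define the even densities

$$f^\pm(y)=\varphi_s(y)\,\frac{1\pm\alpha\cos(\pi y/d)}{1\pm\alpha\varepsilon},\qquad s=d\sqrt N,\quad \varepsilon=e^{-\pi^2N/2}. \tag{14}$$

Uniformly in $\alpha$ and $d$, we have $\sigma_{f^\pm}/s\to1$, and $\sigma_{f^\pm}\|f^\pm\|_\infty\le1$ for large $N$.

Give $f^+$ the center $a_0$, and give $f^-$ the center $a_0+d$. The oscillating factors then coincide, so

$$\log\frac{f^+(y)}{f^-(y-d)}=\frac{d^2-2yd}{2s^2}+\log\frac{1-\alpha\varepsilon}{1+\alpha\varepsilon}.$$

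The Kullback–Leibler divergence between the two primary components is thus at most $1/(2N)$. Adding the same admixture does not increase it. By Pinsker's inequality, the two laws of the sample are at total variation distance at most $1/2$. Hence, in any seminorm, every estimate has expected error at least $\frac14\|f^+-f^-\|$ under one of them. Here

$$f^+(y)-f^-(y)=2\alpha\varphi_s(y)\,\frac{\cos(\pi y/d)-\varepsilon}{1-\alpha^2\varepsilon^2}. \tag{15}$$

Let $d_*=\min(\sigma/(2\sqrt N),\rho)$. For large $N$, choose $d\in[d_*/2,d_*]$ with $x\in2d\mathbb Z$. Then $s_0\le s\le\sigma/2$. Take $\alpha=\lambda sd^\beta\le\lambda$, where $\lambda$ is a small constant. With $z=y/d$,

$$\alpha\varphi_s(y)\cos(\pi y/d)=\lambda d^\beta\varphi_1(z/\sqrt N)\cos\pi z.$$

Each derivative of $\varphi_1(z/\sqrt N)\cos\pi z$ is bounded uniformly in $N$. So the left side has Hölder constant at most $C\lambda$, and both hypotheses lie in $\Theta(\sigma)$ if $\lambda$ is small. By (15), $f^+(x)-f^-(x)\gtrsim d^\beta$. This gives the second term of (6), and also the lower bound for $\bar R_N^1(\infty)$.

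The first term follows from the usual two-point argument [13, Chapter 2]. Fix an even, infinitely smooth $\chi$ supported in $[-1,1]$, with $\int\chi=0$ and $\chi(0)=1$. Put

$$\chi_z(y)=\lambda h^\beta\Big[\chi\Big(\frac{y-z}{h}\Big)+\chi\Big(\frac{y+z}{h}\Big)\Big]. \tag{16}$$

For small $\lambda$, the densities $\varphi_{s_0}$ and $\varphi_{s_0}+\chi_x$, both with center $a_0$, define points of $\Theta(\sigma)$. Their values at $x$ differ by at least $\lambda h^\beta$. The $\chi^2$-divergence per observation is at most $C\lambda^2h^{2\beta+1}=C\lambda^2/N$. Thus $R_N^1(x,\sigma)\gtrsim h^\beta$. □

*Proof of Theorem 3.2.* We will show that, among any $J+1$ centers compatible with the data, two give almost the same centered density. This rests on an arithmetic fact.

**Lemma 4.3.** *Let $J\in\{2,4\}$, $c_0<\dots<c_J$, $\tau=c_J-c_0$ and $H>0$. There is a difference $w=c_{l'}-c_{l''}$ with $l'\ne l''$ such that*

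$$\int_{-H}^H\frac{\sin^2(tw/2)}{\sum_{l=1}^J\sin^2(t(c_l-c_0))}\,dt\le\begin{cases}CH\log(2+H\tau),&J=2,\\ CH,&J=4,\end{cases}$$

*where $C$ is an absolute constant.*

*Proof.* We use a standard result of the geometry of numbers [14, Section 3.5]. Suppose that a convex body in an $m$-dimensional space is symmetric about the origin and contains $m$ linearly independent points of a lattice. Then its number of lattice points equals its volume divided by the covolume of the lattice, up to factors depending only on $m$.

Apply this in the linear span of the integer points of a symmetric convex body $\mathcal B\subset\mathbb R^J$. If $\mathcal B$ contains $m$ linearly independent integer points, we obtain

$$\#(\mathcal B\cap\mathbb Z^J)\le C\delta^m\,\#(\delta^{-1}\mathcal B\cap\mathbb Z^J),\qquad 0<\delta\le1. \tag{17}$$

If $H\tau\le\pi/2$, the integrand in the lemma is at most 1 for every choice of $w$. Otherwise, put $M=\lceil H\tau/\pi\rceil\le2H\tau/\pi$ and $\gamma_l=(c_l-c_0)/\tau$. Write $J=2^b$. After the substitution $t=\pi s/\tau$, it suffices to bound

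$$\int_{-M}^M\frac{\sin^2(\pi s(\gamma_{l'}-\gamma_{l''})/2)}{\sum_{l=1}^J\sin^2(\pi s\gamma_l)}\,ds \tag{18}$$

by $CM\log(2M)$ if $b=1$, and by $CM$ if $b=2$.

For $\mathbf n=(n_1,\dots,n_J)\in\mathbb R^J$, set $n_0=0$ and

$$\theta(\mathbf n)=\max_l|n_l-\gamma_ln_J|,\qquad \mathcal B_\delta=\{\mathbf n:\ |n_J|\le M,\ \theta(\mathbf n)\le\delta\}.$$

Let $\delta_*$ be the least $\delta$ for which $\mathcal B_\delta$ contains $b+1$ linearly independent integer points. Then $0<\delta_*\le1$, because $\mathcal B_0$ is a segment and the bounded set $\mathcal B_1$ contains the standard basis.

The integer points of $\mathcal B_1$ with $\theta<\delta_*$ generate a free abelian group $G$ of rank at most $b$. It has at most $2^b=J$ homomorphisms into $\mathbb Z/2\mathbb Z$. So two of the $J+1$ maps $\mathbf n\mapsto n_l\bmod2$, $0\le l\le J$, coincide on $G$. Let $l',l''$ be their indices.

Split (18) into the cells $s=n_J+z$, where $n_J\in\mathbb Z$, $|n_J|\le M$ and $|z|\le1/2$. For each cell, let $n_l$ be an integer nearest to $\gamma_ln_J$, and let $\theta=\theta(\mathbf n)$. The distance from $s\gamma_l$ to $\mathbb Z$ equals $|z|$ for $l=J$, and is at least $\theta-|z|$ for some $l$. The denominator in (18) is therefore at least

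$$4\max(|z|,\theta-|z|)^2\ge(z^2+\theta^2)/2.$$

If $\theta<\delta_*$, then $n_{l'}-n_{l''}$ is even and lies within $|z|+2\theta$ of $s(\gamma_{l'}-\gamma_{l''})$. The numerator is then at most $C(z^2+\theta^2)$. All such cells together contribute at most $CM$.

A cell with $\theta\ge\delta_*$ contributes at most $2\pi/\theta$. The body $\delta^{-1}\mathcal B_\delta$ has at most $3^{J-1}(2M/\delta+1)$ integer points. So (17) with $m=b+1$ gives

$$\#(\mathcal B_\delta\cap\mathbb Z^J)\le CM\delta^b,\qquad \delta_*\le\delta\le1.$$

Group these cells by $\delta/2<\theta\le\delta$, where $\delta=2^{-j}\in[\delta_*,1]$. Their total contribution is at most $CM\sum_\delta\delta^{b-1}$. For $b=2$ this is at most $CM$. For $b=1$, the last display gives $\delta_*\ge1/(CM)$, so the sum has at most $C\log(2M)$ terms. □

*Upper bounds.* It suffices to treat $J=2$ and $J=4$ in the uniform norm. Use (3) with $h=(\Lambda\log N/N)^{1/(2\beta+1)}$. Let $A_N\subset A$ be a grid of at most $CN^2$ points that comes within $N^{-2}$ of every point of $A$.

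For each set $c_0<\dots<c_J$ in $A_N$, take $w$ from Lemma 4.3 with $H=1/h$. Put $u_l=c_l-c_0$, and define real functions $\omega_1,\dots,\omega_J$ by

$$\omega_l^*(t)=K^*(ht)\,\frac{(1-e^{itw})(1-e^{-2itu_l})}{\sum_{m=1}^J|1-e^{2itu_m}|^2}.$$

Plancherel's theorem and Lemma 4.3 give $\sum_l\|\omega_l\|_2^2\le C\Lambda/h$. Comparing Fourier transforms, we find

$$K_h-K_h(\cdot-w)=\sum_{l=1}^J\big[\omega_l-\omega_l(\cdot-2u_l)\big]. \tag{19}$$

Let $\Omega$ consist of $K_h$, all these functions $\omega_l$, and their reflections $\omega_l(-\cdot)$. This family is nonrandom and has at most $CN^{10}$ members.

Denote by $\hat\nu_c$ the image of $\hat\nu$ under $y\mapsto2c-y$. Call $c\in A_N$ *accepted* if

$$\|\omega*(\hat\nu-\hat\nu_c)\|_\infty\le3\eta\|\omega\|_2\quad\text{for all }\omega\in\Omega,$$

with $\eta$ as in (12).

Suppose that $c_0<\dots<c_J$ are all accepted. The measure $\hat\nu_{c_l}$ is the translate of $\hat\nu_{c_0}$ by $2u_l$, and $K_h*\hat\nu_{c_0}=\hat g(2c_0-\cdot)$. Convolving (19) with $\hat\nu_{c_0}$ therefore gives

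$$\|\hat g(c_{l'}+\cdot)-\hat g(c_{l''}+\cdot)\|_\infty\le\sum_l\|\omega_l*(\hat\nu_{c_0}-\hat\nu_{c_l})\|_\infty\le6\eta\sum_l\|\omega_l\|_2\le C_2h^\beta \tag{20}$$

for a constant $C_2$.

Among the curves $\hat g(c+\cdot)$ with $c$ accepted, choose a maximal family whose pairwise uniform distances exceed $C_2h^\beta$. By (20), it has at most $J$ members. Truncate their values to $[0,C_3]$, where $C_3$ bounds all densities satisfying (ii). Add zero functions if there are fewer than $J$ curves. This is our list.

By (12), outside an event of probability at most $CN^{-2}$,

$$\|\omega*(\hat\nu-g)\|_\infty\le\eta\|\omega\|_2\quad\text{for all }\omega\in\Omega. \tag{21}$$

Assume (21), and take $c\in A_N$ with $|c-a|\le N^{-2}$. Since $g(2c-\cdot)$ is the translate of $g$ by $2(c-a)$,

$$\|\omega*(g-g(2c-\cdot))\|_\infty\le2N^{-2}\|\omega'\|_\infty\le2N^{-2}h^{-3/2}\|\omega\|_2\le\eta\|\omega\|_2.$$

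Together with (21) for $\omega$ and $\omega(-\cdot)$, this shows that $c$ is accepted. By (8), (9), (21) and $Q(c-a)\le CN^{-2}$, we have $\|\hat g(c+\cdot)-f\|_\infty\le Ch^\beta$. By maximality, some member of the list is within $Ch^\beta$ of $f$. The exceptional event adds at most $CN^{-2}$ to the risk.

*Lower bounds.* Let $p=p_0$, $h=(\log N/N)^{1/(2\beta+1)}$ and $M=\lfloor h^{-1/4}\rfloor$. With the bumps (16), consider the following hypotheses, indexed by $0\le j\le J$ and $1\le m\le M$.

- For the uniform norm, take $s=s_0$, $f=\varphi_s+j\chi_{2mh}$ and $a=a_0$.
- For the point $x$, take $s=h^{-\beta}/\log N$, $f=\varphi_s+j\chi_x$ and $a=a_0+2mh$.

In both cases $sh^\beta\to0$ and the bumps lie in a fixed bounded set. Hence $f/\varphi_s\to1$ uniformly, and all hypotheses belong to $\Theta(\infty)$ if $\lambda$ is small.

Put $\psi_*=p\varphi_s(\cdot-a_0)+(1-p)f_0$ and $v_{jm}=p(f-\varphi_s)(\cdot-a)$. In the first case, $\psi=\psi_*+v_{jm}$. In the second case, $\psi_*+v_{jm}\ge\frac p2\varphi_s(\cdot-a_0)$, so the $\chi^2$-divergence of $\psi$ from $\psi_*+v_{jm}$ is at most

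$$2\big(e^{(2Mh/s)^2}-1\big)\le CN^{-1}h^{1/2}\log^3N=o(1/N).$$

Thus, in both cases, replacing $\psi$ by $\psi_*+v_{jm}$ changes the law of the sample by $o(1)$ in total variation.

For fixed $j$, the functions $v_{jm}$ have zero integrals and nonoverlapping supports. On these supports $\psi_*\gtrsim1$; in the second case this is the additional assumption of the theorem. Hence $\int v_{jm}^2/\psi_*\le C\lambda^2(\log N)/N$. The $\chi^2$-divergence of $M^{-1}\sum_m(\psi_*+v_{jm})^{\otimes N}$ from $\psi_*^{\otimes N}$ equals

$$\frac1{M^2}\sum_m\Big[\Big(1+\int\frac{v_{jm}^2}{\psi_*}\Big)^N-1\Big]\le\frac{N^{C\lambda^2}}{M},$$

which tends to zero for small $\lambda$. So, after averaging over $m$, the $J+1$ laws of the sample are within $o(1)$ of one another in total variation.

Consider $\|f-\varphi_s\|_\infty$ in the first case and $f(x)$ in the second. This functional depends only on $j$, and its $J+1$ values are at least $\lambda h^\beta$ apart. Its values at $J$ estimates must miss one of them by at least $\lambda h^\beta/2$. Under some hypothesis, the error of the list is therefore at least $\lambda h^\beta/2$ with probability at least $1/(J+1)-o(1)$. □

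*Proof of Theorem 3.3.* Since $|f^*|\le1$, we have $\|f\|_2\le C$ on this class. By (11), Lemma 4.1 and Plancherel's theorem, for $h\le1$,

$$E\|\hat g-g\|_2^2\le C\big(h^{2\beta}+(Nh)^{-1}\big). \tag{22}$$

With $h=N^{-1/(2\beta+1)}$, this proves the assertion for known $a$.

For unknown $a$, take $h=N^{-1/(4\beta+2)}$. Let $\hat a$ now minimize $T(c,\hat p)$ over $A$ up to $N^{-1/2}$, and put $\hat f=\hat g(\hat a+\cdot)$ and $d=\hat a-a$. Lemma 4.1 gives $Q(d)\le C\Delta$.

Suppose $d\ne0$. Let $d'=\min(|d|,h)$, and let $U$ be the uniform density on $[-d',d']$. Then $\|f*U\|_2^2\le\|f*U\|_\infty\le Q(d)/(2d')$. For $|t|\le1/h$ we have $U^*(t)^2\ge\sin^21>1/2$. Consequently,

$$\frac1{2\pi}\int_{|t|\le1/h}|f^*(t)|^2dt\le\frac{Q(d)}{d'}.$$

In the same range, $|e^{itd}-1|^2\le4d'/h$. Using the Sobolev condition for $|t|>1/h$, we get

$$\|f(\cdot+d)-f\|_2^2\le4Q(d)/h+4L^2h^{2\beta}.$$

Since $N^{-1/2}/h=h^{2\beta}=N^{-\beta/(2\beta+1)}$, this and (22) prove the upper bound.

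For the lower bound, use (14) with $\alpha=1/2$ and $d=\lambda h$, where $\lambda$ is now a large constant. Then $s=\lambda h^{-2\beta}\to\infty$, so (iii) holds for large $N$. The Fourier transforms of $f^\pm$ are linear combinations, with bounded coefficients, of $e^{-s^2t^2/2}$ and $e^{-s^2(t\pm\pi/d)^2/2}$. Their Sobolev integrals are thus at most $Cs^{-1}d^{-2\beta}=C\lambda^{-2\beta-1}\le L^2$. By (15), $\|f^+-f^-\|_2^2\gtrsim1/s$. The two-point bound proved after (14) completes the proof. □
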